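\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Dc}{\overline{\mathcal{D}}}

\begin{document}

\begin{frontmatter}

\title{On Analyticity of Continuum Backstepping Kernels: A Corrected
Convergence Theorem via a Single Volterra Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the theorem of Humaloja and Bekiaris-Liberis that continuum
backstepping kernels are analytic on polydisks of radius larger than one
whenever the parameters are. As stated, the theorem is false: the power series
may diverge inside the physical domain even for entire parameters. We give a
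short, self-contained proof of a corrected version, by reducing the kernel
equations to one Volterra equation. Under the original hypotheses (analytic
parameters, positive transport speeds), the kernels exist, are unique, and are
analytic on a complex neighborhood of their domain. Under an additional
condition on the speeds, the original conclusion holds in full. We also show
that this condition is necessary if the conclusion is to hold for all admissible
coupling parameters. For constant speeds, it reads $\lambda\le\mu$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Backstepping controllers for hyperbolic PDEs \cite{CVKB,DVK} and for continua of
such PDEs \cite{AK} have gains that are obtained by solving kernel equations.
The continuum kernels also yield stabilizing gains for large-scale systems
\cite{HBstab}. Humaloja and Bekiaris-Liberis \cite{HB} compute them with the
power series method of \cite{VCQK}. Their main theorem \cite[Thm 1]{HB} asserts
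that the kernels are analytic on polydisks of radius larger than one whenever
the parameters are.

The only argument for that theorem known to us is the one in \cite{HB}. It
consists in repeating, with complex variables, the well-posedness proof of
Alleaume and Krstic \cite[Sect.~VI]{AK}. That proof involves two families of
characteristic curves, the regularity of their implicitly defined exit times,
and successive approximations for two coupled integral equations. However, the
complexified characteristics need not stay in the polydisk, and the theorem is
in fact false (Example~\ref{ex:counter}). It therefore cannot be proved as
stated.

Our main contribution is a short proof of a corrected theorem. With no added
hypothesis, we obtain existence, uniqueness, and analyticity near the physical
domain. We obtain the full polydisk conclusion for every pair of transport
speeds for which \cite[Thm 1]{HB} is true, and we determine these pairs. They
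include the speeds used in both numerical examples of \cite{HB}. The proof of
the corrected theorem needs one scalar ODE on a fixed interval, one integral
equation, and one factorial estimate. It uses no result from \cite{HB} or
\cite{AK}.

Several ingredients come from earlier work. Travel-time coordinates and
successive approximations are standard for kernel equations \cite{CVKB}. The
closest precedent for our reduction is due to Hu and Olive
\cite[proof of Thm 3.1]{HO}, who eliminate one kernel to obtain a Cauchy problem.
They treat finitely many equations with constant coefficients and a different
boundary condition, and they also prove analyticity in that setting
\cite[Thm 2.5]{HO}. Letting a complex neighborhood shrink with time is a
classical device in the propagation of analyticity; cf.\ \cite{AM}. Finally,
divergence of kernel series caused by complex singularities is discussed in
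\cite{LVK}, and \cite[footnote 5]{HB} itself notes that the boundary datum may
fail to be analytic. Example~\ref{ex:counter} rests on that observation.

Section~\ref{sec:eq} recalls the kernel equations and gives the counterexample.
Section~\ref{sec:main} states and proves the corrected theorem.
Section~\ref{sec:nec} addresses the necessity of the condition on the speeds,
and Section~\ref{sec:conc} concludes.

\section{Continuum Kernel Equations and Their Power Series}\label{sec:eq}

In this section, we fix the setting and show that \cite[Thm 1]{HB} needs an
additional hypothesis. Let $\mathcal T=\{(x,\xi):0\le\xi\le x\le1\}$ and
$\mathcal P=\mathcal T\times[0,1]$. The kernels $k(x,\xi,y)$ on $\mathcal P$ and
$\bar k(x,\xi)$ on $\mathcal T$ satisfy
\begin{subequations}\label{eq:k}
\begin{align}
\mu(x)\partial_xk-\partial_\xi\bigl(\lambda(\xi,y)k\bigr)
 &=\theta(\xi,y)\bar k+\int_0^1\sigma(\xi,\eta,y)k(x,\xi,\eta)\,d\eta,
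 \label{eq:ka}\\
\mu(x)\partial_x\bar k+\partial_\xi\bigl(\mu(\xi)\bar k\bigr)
 &=\int_0^1W(\xi,\eta)k(x,\xi,\eta)\,d\eta,\label{eq:kb}
\end{align}
\end{subequations}
with boundary conditions
\begin{equation}\label{eq:bc}
k(x,x,y)=-\frac{\theta(x,y)}{\lambda(x,y)+\mu(x)},\qquad
\mu(0)\bar k(x,0)=\int_0^1q(\eta)\lambda(0,\eta)k(x,0,\eta)\,d\eta .
\end{equation}
By a solution we mean a pair of continuous functions, with continuous first
derivatives in $x$ and $\xi$, that satisfies \eqref{eq:k}, \eqref{eq:bc}. We
write $\D_R=\{z\in\mathbb C:|z|<R\}$ and $\D=\D_1$. Polydisks are centered at
the origin unless stated otherwise. The hypotheses of \cite[Thm 1]{HB},
including the positivity of the speeds that is part of the problem formulation
there, are the following.

\begin{assumption}\label{as:1}
The parameters $\lambda,\mu,\sigma,\theta,W,q$ are analytic on polydisks of some
radius $R>1$. Moreover, $\lambda>0$ on $[0,1]^2$ and $\mu>0$ on $[0,1]$.
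\end{assumption}

The conclusion asserted there is the following property.
\begin{itemize}
\item[(P)] The equations \eqref{eq:k}, \eqref{eq:bc} have a unique solution, and
it is given by power series
\begin{equation}\label{eq:ps}
k=\sum_{\ell=0}^\infty\sum_{i=0}^\infty\sum_{j=0}^iK_{ij\ell}x^{i-j}\xi^jy^\ell,
\qquad
\bar k=\sum_{i=0}^\infty\sum_{j=0}^i\bar K_{ij}x^{i-j}\xi^j,
\end{equation}
that define analytic functions on polydisks of radius larger than one.
\end{itemize}

\begin{example}\label{ex:counter}
Take $\mu=1$, $\lambda=e^{4y}$, $\theta=-1$, and $\sigma=W=q=0$. All parameters
are entire, and the speeds have no zeros, even complex ones. By inspection,
\eqref{eq:k}, \eqref{eq:bc} is solved by
\[
k=\frac1{1+e^{4y}},\qquad \bar k=0 .
\]
Since $k$ has poles at $y=\pm\mathrm i\pi/4$, its series \eqref{eq:ps} diverges
at every point of $\mathcal P$ with $y>\pi/4$. Thus, Assumption~\ref{as:1} does
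not imply (P).
\end{example}

\section{Analyticity of the Continuum Kernels}\label{sec:main}

In this section, we state the corrected theorem, reduce the kernel equations to
one Volterra equation, and solve that equation on suitable complex domains.

\subsection{Corrected Convergence Theorem}

Let $\phi(x)=\int_0^xd\zeta/\mu(\zeta)$. The missing hypothesis concerns the
speeds only.

\begin{assumption}\label{as:2}
The ratio $a=\lambda/(\lambda+\mu)$ is constant, $\mu$ has no zeros in $\Dc$,
and $\phi$ maps $\Dc$ one-to-one onto a convex set $\mathcal C$ such that
$a(s_1-s_2)\in\mathcal C$ for all $s_1,s_2\in\mathcal C$.
\end{assumption}

For constant speeds, $\mathcal C$ is a disk centered at the origin, so
Assumption~\ref{as:2} says that $a\le1/2$, that is, $\lambda\le\mu$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:1} hold.
\begin{enumerate}
\item[(i)] The equations \eqref{eq:k}, \eqref{eq:bc} have a unique solution, and
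it extends analytically to a complex neighborhood of $\mathcal P$ (of
$\mathcal T$ for $\bar k$). In particular, its Taylor series about any point of
$\mathcal P$ converges on a polydisk about that point, of a radius independent
of the point.
\item[(ii)] If Assumption~\ref{as:2} also holds, then {\rm(P)} holds.
\item[(iii)] If, instead, $\mu$ is constant and $\operatorname{Re}\lambda>0$ on
$\D_R^2$, then the series \eqref{eq:ps}, with the finite sums over $j$ taken
first, converge to the solution uniformly on $\mathcal P$. If in addition $R>3$,
then {\rm(P)} holds.
\end{enumerate}
\end{theorem}

\subsection{Reduction to a Single Volterra Equation}

Introduce the variables and unknowns
\begin{equation}\label{eq:cv}
t=\phi(x)-\phi(\xi),\quad s=\phi(\xi),\quad
u(t,s,y)=\lambda(\xi,y)k(x,\xi,y),\quad v(t,s)=\mu(\xi)\bar k(x,\xi).
\end{equation}
With $L=\phi(1)$, the prism becomes
$\mathcal Q=\{(t,s,y):t,s\ge0,\ t+s\le L,\ 0\le y\le1\}$. We regard
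\[
a=\frac{\lambda}{\lambda+\mu},\qquad b=a\theta,\qquad w=\frac{\mu W}{\lambda}
\]
as functions of $(s,y)$ through $\xi=\phi^{-1}(s)$, and we set
$c(s,\eta,y)=a(s,y)\mu(\xi)\sigma(\xi,\eta,y)/\lambda(\xi,\eta)$. Note that
$0<a<1$ on $[0,L]\times[0,1]$.

We have $\mu(x)\partial_x=\partial_t$ and
$\mu(\xi)\partial_\xi=\partial_s-\partial_t$. Multiplying \eqref{eq:ka} by
$a\mu(\xi)$ and \eqref{eq:kb} by $\mu(\xi)$ thus turns \eqref{eq:k},
\eqref{eq:bc} into
\begin{align*}
u_t-au_s&=bv+\int_0^1c(s,\eta,y)u(t,s,\eta)\,d\eta,
 & u(0,s,y)&=-b(s,y),\\
v_s&=\int_0^1w(s,\eta)u(t,s,\eta)\,d\eta,
 & v(t,0)&=\int_0^1q(\eta)u(t,0,\eta)\,d\eta .
\end{align*}
The second line says exactly that $v=Vu$, where
\[
Vu(t,s)=\int_0^1\Bigl[q(\eta)u(t,0,\eta)
 +s\int_0^1w(rs,\eta)u(t,rs,\eta)\,dr\Bigr]d\eta .
\]
Hence, the kernel equations are equivalent to the Cauchy problem
\begin{equation}\label{eq:cauchy}
u_t-au_s=Bu,\qquad u|_{t=0}=-b,\qquad\text{where}\quad
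Bu=b\,Vu+\int_0^1c(s,\eta,y)u(t,s,\eta)\,d\eta .
\end{equation}
The operator $B$ involves only values of $u$ at the same $t$.

For $p=(t,s,y)$ and $0\le r\le1$, define the characteristic
\begin{equation}\label{eq:char}
\gamma_r(p)=\bigl((1-r)t,\,S(r),\,y\bigr),\qquad\text{where}\quad
S'(r)=t\,a(S(r),y),\quad S(0)=s .
\end{equation}
It reaches $\{t=0\}$ at $r=1$, so no exit time has to be determined. If
$p\in\mathcal Q$, then $s\le S(r)\le s+rt$, and so $\gamma_r(p)\in\mathcal Q$.
Since $\frac{d}{dr}u(\gamma_r(p))=-t\,(u_t-au_s)(\gamma_r(p))$, every solution of
\eqref{eq:cauchy} satisfies the Volterra equation
\begin{equation}\label{eq:volt}
u=u_0+Au,\qquad u_0(p)=-b(S(1),y),\qquad
Au(p)=t\int_0^1(Bu)(\gamma_r(p))\,dr .
\end{equation}
Conversely, let $u$ be a continuously differentiable solution of \eqref{eq:volt}
on $\mathcal Q$. Then $u=-b$ at $t=0$. Since
$\gamma_r(\gamma_h(p))=\gamma_{h+r(1-h)}(p)$ for $h\in[0,1]$, equation
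\eqref{eq:volt} at the point $\gamma_h(p)$ reads
\[
u(\gamma_h(p))=u_0(p)+t\int_h^1(Bu)(\gamma_r(p))\,dr .
\]
Differentiating at $h=0$ gives $u_t-au_s=Bu$ for $t>0$, and by continuity on all
of $\mathcal Q$.

\subsection{Solution on Invariant Domains}

Let $\mathcal N\subset\mathbb C^2$ be a bounded, convex, open set containing
$[0,L]\times[0,1]$. Suppose that $a,b,w,c$ extend analytically to a neighborhood
of the set where $(s,y)\in\overline{\mathcal N}$ and $\eta\in[0,1]$. We may then
take $p$ complex in \eqref{eq:char} and \eqref{eq:volt}, while $r$ and $\eta$
remain real. We call an open set $\Omega$ with
$\mathcal Q\subset\Omega\subset\mathbb C\times\mathcal N$ \emph{invariant} if,
for every $p=(t,s,y)\in\Omega$, the solution $S$ in \eqref{eq:char} exists on
$[0,1]$ and
\begin{equation}\label{eq:inv}
\gamma_r(p)\in\Omega,\qquad (t,rs,\eta)\in\Omega,\qquad
\text{for all } r,\eta\in[0,1].
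\end{equation}

\begin{proposition}\label{prop:inv}
Let Assumption~\ref{as:1} hold and let $\Omega$ be invariant. Then
\eqref{eq:cauchy} has a unique solution $u$ on $\mathcal Q$, and both $u$ and
$Vu$ extend analytically to $\Omega$.
\end{proposition}

\begin{proof}
Solutions of an analytic ODE depend analytically on initial values and
parameters. Thus, $\gamma_r(p)$ is continuous in $(r,p)$ and analytic in $p$. It
follows that $u_0$ is bounded and analytic on $\Omega$ and, by \eqref{eq:inv},
that $V$, $B$, and $A$ preserve analyticity on $\Omega$.

Put $M=\sup|b|\,(\sup|q|+\sup|s|\sup|w|)+\sup|c|$, with suprema over
$(s,y)\in\mathcal N$ and $\eta\in[0,1]$. If $|f|\le|t|^n$ on $\Omega$, then
$|Bf|\le M|t|^n$, because $B$ acts at fixed $t$. Hence,
\[
|Af|\le M|t|^{n+1}\int_0^1(1-r)^n\,dr=\frac{M|t|^{n+1}}{n+1}.
\]
By induction, every bounded continuous $f$ satisfies
\begin{equation}\label{eq:est}
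|A^nf|\le\frac{(M|t|)^n}{n!}\,\sup|f| .
\end{equation}
Therefore, $u=\sum_{n\ge0}A^nu_0$ converges locally uniformly on $\Omega$ to an
analytic solution of \eqref{eq:volt}, which solves \eqref{eq:cauchy} on
$\mathcal Q$.

The set $\mathcal Q$ also satisfies \eqref{eq:inv}, so \eqref{eq:est} holds for
continuous functions on $\mathcal Q$ as well. The difference $f$ of two
solutions satisfies $f=A^nf$ for all $n$, and hence vanishes.
\end{proof}

\subsection{Choice of the Invariant Domain}

Each part of Theorem~\ref{thm:main} now follows by exhibiting an invariant set
and returning to $k=u/\lambda$ and $\bar k=Vu/\mu$ through \eqref{eq:cv}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $\|\cdot\|$ be the sum of the moduli of the coordinates, and let
$\mathcal N$ be the open $\rho$-neighborhood of $[0,L]\times[0,1]$ in this norm.
Since $\phi'>0$ on $[0,1]$, the inverse $\phi^{-1}$ is analytic near $[0,L]$.
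For small $\rho$, the coefficients thus extend as required, and on $\mathcal N$
the function $a$ satisfies $|a|\le1$ and has a Lipschitz constant $\kappa$. Set
\[
\Omega=\bigl\{p\in\mathbb C^3:\ \|p-p_0\|<\rho e^{-\kappa t_0}
\text{ for some }p_0=(t_0,s_0,y_0)\in\mathcal Q\bigr\}.
\]
Let $p$ and $p_0$ be as in this definition. The point $(t,rs,\eta)$ is within
$\|p-p_0\|$ of $(t_0,rs_0,\eta)\in\mathcal Q$, so it lies in $\Omega$. Next, let
$S,S_0$ correspond to $p,p_0$ in \eqref{eq:char}, and put
\[
\delta(r)=\|\gamma_r(p)-\gamma_r(p_0)\|=(1-r)|t-t_0|+|S(r)-S_0(r)|+|y-y_0| .
\]
As long as $(S,y)\in\mathcal N$, we have
$|S'-S_0'|\le|t-t_0|+\kappa t_0\delta$. Integrating gives
$\delta(r)\le\delta(0)+\kappa t_0\int_0^r\delta$, and Gr\"onwall's inequality
yields
\[
\delta(r)\le\delta(0)e^{\kappa t_0r}<\rho e^{-\kappa(1-r)t_0}.
\]
In particular, $\delta\le\delta(0)e^{\kappa t_0}<\rho$. Thus, $(S,y)$ stays in a
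compact subset of $\mathcal N$, and $S$ exists on $[0,1]$. Since
$\gamma_r(p_0)\in\mathcal Q$ has first coordinate $(1-r)t_0$, the last display
says that $\gamma_r(p)\in\Omega$. So $\Omega$ is invariant, and
Proposition~\ref{prop:inv} applies. The uniform radius follows from the
compactness of $\mathcal P$.

(ii) As $\phi$ is one-to-one on the compact set $\Dc$ and $\phi'\ne0$ there, it
has an analytic inverse near $\mathcal C$. Let $\mathcal G$ be the open
$\varepsilon$-neighborhood of $\mathcal C$, which is convex and contains $0$.
For small $\varepsilon$, we may take
$\mathcal N=\mathcal G\times\D_{1+\varepsilon}$. Set
\[
\Omega=\{(t,s,y):\ s,\ at,\ s+at\in\mathcal G,\ \ |y|<1+\varepsilon\}.
\]
Here $a$ is constant, so $S(r)=s+rat$. The two maps in \eqref{eq:inv} replace
the triple $(s,\,at,\,s+at)$ by
\[
(s+rat,\ (1-r)at,\ s+at)\qquad\text{and}\qquad(rs,\ at,\ rs+at),
\]
respectively. All these entries lie in the parallelogram with vertices
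$0,s,at,s+at$, and hence in $\mathcal G$. This proves \eqref{eq:inv}. For
$x,\xi\in\Dc$, the three numbers
\[
s=\phi(\xi),\qquad at=a\bigl(\phi(x)-\phi(\xi)\bigr),\qquad
s+at=a\phi(x)+(1-a)\phi(\xi)
\]
lie in $\mathcal C$ by Assumption~\ref{as:2}. So \eqref{eq:cv} maps the closed
unit polydisk into the open set $\Omega$; in particular,
$\mathcal Q\subset\Omega$. It then also maps a slightly larger polydisk, on
which $\lambda$ and $\mu$ have no zeros, into $\Omega$. By
Proposition~\ref{prop:inv}, the kernels are analytic on that polydisk, which
gives (P).

(iii) Fix $1<R_1<R_2<R$. On $\D_R^2$, the functions $\lambda$ and $\lambda+\mu$
have no zeros and $|a|<1$. Take $\mathcal N=\D_{R_2/\mu}\times\D_{R_2}$. Since
$|S(r)|\le|s|+r|t|$, the set
\[
\Omega=\{(t,s,y):\ |t|+|s|<R_2/\mu,\ \ |y|<R_2\}
\]
is invariant. The kernels are therefore analytic for $|x-\xi|+|\xi|<R_2$,
$|y|<R_2$. This region contains $\D_{R_2/3}^3$, so choosing $R_2>3$ gives (P)
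when $R>3$. For any $R>1$, the function
$(\zeta,\omega)\mapsto k(\zeta x,\zeta\xi,\omega y)$ is analytic and bounded on
$\D_{R_1}^2$, uniformly in $(x,\xi,y)\in\mathcal P$. Cauchy's inequalities give
\[
\Bigl|\sum_{j=0}^iK_{ij\ell}x^{i-j}\xi^jy^\ell\Bigr|\le CR_1^{-i-\ell}
\qquad\text{on }\mathcal P
\]
for some constant $C$, and setting $\zeta=\omega=1$ proves the claim for $k$.
The same argument applies to $\bar k$.
\end{proof}

\section{On Necessity of the Condition on the Speeds}\label{sec:nec}

In this section, we show that Theorem~\ref{thm:main}(ii) covers all speeds for
which \cite[Thm 1]{HB} is true. Nothing here is used in the proof of
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:nec}
Let $\lambda,\mu$ satisfy Assumption~\ref{as:1}, and let $\sigma=W=0$. If
{\rm(P)} holds for all $\theta,q$ that have real Taylor coefficients and are
analytic on polydisks of some radius larger than one, then
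Assumption~\ref{as:2} holds.
\end{proposition}

\begin{proof}
See \ref{app:nec}.
\end{proof}

\begin{remark}
Thus, (P) fails for some admissible $\theta,q$ whenever $\lambda$ depends on
$y$. It also fails for some admissible $\theta,q$ when the speeds are constant
and $\lambda>\mu$. In particular, excluding complex zeros of $\lambda$, $\mu$,
and $\lambda+\mu$ would not repair \cite[Thm 1]{HB}. This is consistent with
Theorem~\ref{thm:main}(iii), which yields (P) only for parameters analytic on
larger polydisks.
\end{remark}

\begin{example}
Both numerical examples of \cite{HB} have $\lambda=\mu=1$ and entire parameters,
so (P) holds for them. Assumption~\ref{as:2} also allows varying speeds. For
$\mu=(1+x/3)^2$ and $\lambda=\mu/2$, we have $a=1/3$ and $\phi=3x/(3+x)$. Then
$\mathcal C$ is the disk with diameter $[-3/2,3/4]$. It contains
$a(\mathcal C-\mathcal C)$, which is the closed disk of radius $3/4$ about the
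origin.
\end{example}

\section{Conclusions and Future Work}\label{sec:conc}

We reduced the continuum kernel equations to one Volterra equation, whose
Neumann series converges on every invariant complex domain. Under the hypotheses
of \cite[Thm 1]{HB}, this gives a unique solution that is analytic near the
prism. The polydisk conclusion of that theorem holds for all admissible coupling
parameters exactly when the speeds satisfy Assumption~\ref{as:2}. For other
speeds, Theorem~\ref{thm:main}(i) shows that finitely many local expansions
represent the kernels on the whole prism, which supports the use of shifted
series suggested in \cite{LVK} and \cite[footnote 2]{HB}. We have not studied
the least-squares algorithm of \cite{HB}. Its behavior when the Taylor series
diverges is a natural next question.

\appendix

\section{Proof of Proposition~\ref{prop:nec}}\label{app:nec}

Besides basic complex analysis, we use two classical results.
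\begin{itemize}
\item If $f$ is analytic on $\D$, $f'$ has no zeros, and
$\operatorname{Re}(1+xf''(x)/f'(x))>0$ on $\D$, then $f$ maps $\D$ one-to-one
onto a convex domain \cite[Thm 2.11]{Duren}.
\item A conformal map of $\D$ onto a Jordan domain extends to a homeomorphism of
the closures (Carath\'eodory's theorem \cite[Thm 2.6]{Pom}).
\end{itemize}
Analytic identities that hold on $\mathcal P$ extend to polydisks by the
identity theorem, and we use this without further mention.

\emph{Step 1: The endpoint of the characteristic stays in the disk.}
Take $q=0$ and $\theta=-(\lambda+\mu)h(x)$, with $h$ analytic near $\Dc$. Then
$B=0$ and $u=u_0$. With $z(x,\xi,y)=\phi^{-1}(S(1))$, the kernel $k$ on
$\mathcal P$ is therefore
\[
k_h=\frac{\lambda(z,y)}{\lambda(\xi,y)}\,h(z)=k_1\,h(z).
\]
By hypothesis, $k_h$ is analytic near $\Dc^3$ if $h$ has real coefficients, and
by linearity for every $h$. Hence, $z=k_{\mathrm{id}}/k_1$ extends analytically
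near each point of $\Dc^3$ where $k_1\ne0$. These include all points $(x,x,y)$,
since $k_1(x,x,y)=1$.

Suppose that $z$ takes a value $\zeta$ with $|\zeta|>1$ at a point of $\Dc^3$
where $k_1\ne0$. For $h(x)=1/(x-\zeta)$, the identity
$(k_{\mathrm{id}}-\zeta k_1)k_h=k_1^2$ holds on $\mathcal P$ but fails at that
point, which is impossible. So $|z|\le1$ at all such points. By Riemann's
removable singularity theorem and the maximum principle, $z$ extends to an
analytic map $\D^3\to\D$. Since $z$ is constant along characteristics,
\begin{equation}\label{eq:z}
\mu(x)z_x=\lambda(\xi,y)z_\xi,\qquad z(x,x,y)=x .
\end{equation}

\emph{Step 2: The ratio $a$ is constant and $\mu$ has no zeros.}
Fix $x,y\in\D$ and an automorphism $m$ of $\D$ with $m(0)=x$. For
$|\alpha_1|=|\alpha_2|=1$, apply the Schwarz lemma to
\[
\zeta\mapsto m^{-1}\bigl(z(m(\alpha_1\zeta),m(\alpha_2\zeta),y)\bigr).
\]
This gives $|\alpha_1z_x+\alpha_2z_\xi|\le1$ at $(x,x,y)$, and hence
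$|z_x|+|z_\xi|\le1$ there. By \eqref{eq:z}, also $z_x+z_\xi=1$ there. So the
analytic function $z_x(x,x,y)$ is real-valued, and thus constant. By
\eqref{eq:z}, it equals $a=\lambda/(\lambda+\mu)$ on $[0,1]^2$. Therefore, $a$
is a constant in $(0,1)$ and $\lambda=a\mu/(1-a)$.

Now fix $y=0$ and omit it from $z$. If $\mu(x_0)=0$ for some $x_0\in\Dc$, then
\eqref{eq:z} gives $\mu(\xi)z_\xi(x_0,\xi)=0$ for $\xi$ near $x_0$. Since
$z_\xi(x_0,x_0)=1-a\ne0$, this forces $\mu\equiv0$, a contradiction. So $\phi$
is analytic near $\Dc$, and $S(1)=s+at$ gives
\begin{equation}\label{eq:mean}
\phi(z(x,\xi))=a\phi(x)+(1-a)\phi(\xi).
\end{equation}
This holds on $\D^2$ and, by continuity, at the points of $\Dc^2$ near the
diagonal.

\emph{Step 3: The map $\phi$ is one-to-one with convex image.}
Fix $|x_0|=1$ and put $\Phi(\omega)=\phi(x_0e^\omega)$. For small real $\tau$,
write
\[
z\bigl(x_0e^{\mathrm i(1-a)\tau},x_0e^{-\mathrm ia\tau}\bigr)
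 =x_0e^{\omega(\tau)},\qquad\omega(0)=0,
\]
with $\omega$ continuous. By \eqref{eq:mean},
$\Phi(\omega(\tau))=a\Phi(\mathrm i(1-a)\tau)+(1-a)\Phi(-\mathrm ia\tau)$. As
$\Phi'(0)\ne0$, Taylor expansion gives
\[
\omega(\tau)=-\frac{a(1-a)}2\,\frac{\Phi''(0)}{\Phi'(0)}\,\tau^2+O(\tau^3),
\qquad
\frac{\Phi''(0)}{\Phi'(0)}=1+\frac{x_0\phi''(x_0)}{\phi'(x_0)} .
\]
By Step 1, $\operatorname{Re}\omega(\tau)\le0$. Hence, the harmonic function
$\operatorname{Re}(1+x\phi''/\phi')$ is nonnegative on the unit circle. It
equals $1$ at the origin, so it is positive on $\D$. Thus, $\phi$ maps $\D$
one-to-one onto a convex domain $\mathcal U$. Being bounded and convex,
$\mathcal U$ is a Jordan domain, so $\phi$ maps $\Dc$ one-to-one onto the convex
set $\mathcal C=\overline{\mathcal U}$.

\emph{Step 4: The inclusion $a(\mathcal C-\mathcal C)\subset\mathcal C$ holds.}
Suppose that it does not. As $\mathcal C$ is closed, the convex open set
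$\mathcal E=\mathcal U-\mathcal U$ contains a point $t_*$ with
$s_*=at_*\notin\mathcal C$. Also $\overline{s_*}\notin\mathcal C$, because
$\phi$ has real coefficients. We may therefore take
\[
q(y)=2y,\qquad\theta=\frac{b(\phi(x))}{a},\qquad
b(s)=\frac1{(s-s_*)(s-\overline{s_*})} .
\]
Here $c=w=0$, so $v=Vu$ is a function $g(t)$ of $t$ alone. By \eqref{eq:volt},
$u$ does not depend on $y$, and hence $g(t)=u(t,0,y)$. With $\beta(t)=b(at)$,
equation \eqref{eq:volt} at $s=0$ reads
\begin{equation}\label{eq:conv}
\beta=-g+g*\beta\quad\text{on }[0,L],\qquad\text{where}\quad
(g*\beta)(t)=t\int_0^1g((1-r)t)\beta(rt)\,dr .
\end{equation}

By (P), $\mu(\xi)\bar k(x,\xi)$ is an analytic function $F$ of
$(s_1,s_2)=(\phi(x),\phi(\xi))\in\mathcal U^2$. It equals $g(s_1-s_2)$ for
$0\le s_2\le s_1<L$, so $(\partial_{s_1}+\partial_{s_2})F=0$ on $\mathcal U^2$.
Thus, $F$ is constant on each of the convex sets
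$\{(s_1,s_2)\in\mathcal U^2:s_1-s_2=t\}$, and $g$ extends analytically to
$\mathcal E$.

On any compact convex subset of $\mathcal E$ containing $0$, the convolution
powers satisfy $|g^{*n}(t)|\le(\sup|g|)^n|t|^{n-1}/(n-1)!$. Hence,
$-\sum_{n\ge1}g^{*n}$ is analytic on $\mathcal E$. Iterating \eqref{eq:conv}
shows that this sum equals $\beta$ on $[0,L)$. This is impossible, since the
rational function $\beta$ has a pole at $t_*\in\mathcal E$. \qed

\end{document}
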